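\documentclass[10pt,reqno]{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Phibar}{\bar\Phi}
\newcommand{\one}{\mathbf 1}
\newcommand{\PB}{P_{\mathrm{Bayes}}}
\newcommand{\err}{\PP(\widehat E_0\neq E_0)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\En}{En}

\title[How Many Windows Are Needed to Track Hidden Regimes?]{How Many Windows Are Needed to Track\\ Rarely Switching Gaussian Regimes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

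\begin{abstract}
A moving average follows a hidden Markov chain less accurately than the Bayes filter, and the loss grows with the number of regimes. We determine how much of it can be removed by better weights, more windows and a nonlinear readout. The model has \(K\) regimes with known distinct means, Gaussian noise with common variance, and known switching probabilities that vanish proportionally. The decoder is an arbitrary function of \(d\) weighted sums of the past observations. It can attain the Bayes error to first order if and only if \(d\) is at least the number of distinct jump sizes. For every \(d\ge2\), its optimal first-order error is the value of an escape problem for curves in \(\RR^d\). For equally spaced means and the least favourable switching rates, the best single window loses exactly the factor \((2K-3)^2\), against \((2K-2)(2K-3)\) for the plain moving average. With \(d\ge2\) windows the factor is
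\[
\frac{\pi}{2\arctan(\pi d/\log K)}\,(1+o(1)),
\]
uniformly in \(d\), when \(K\to\infty\) after the limit of rare switches. A second window thus lowers the loss from about \(4K^2\) to about \(\frac14\log K\). Any fixed number of uniform windows still loses a power of \(K\).
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The current state of a hidden Markov chain is often estimated from weighted averages of recent observations. Pambukyan and Nersisyan \cite{PN2026} computed what this costs when switches are rare. With two regimes and Gaussian noise, the best uniform window has twice the error of the Bayes filter, and for symmetric switching a window made of two blocks removes the factor. With more regimes the loss is much larger. If the means are equally spaced, a switch across \(k\) gaps costs the uniform window \(2k(2k-1)\) times as many errors as it costs the filter. They suggest that several windows used together may attain the Bayes rate, and leave the analysis of such a decoder open \cite[Section~7]{PN2026}. We ask how far their decoder can be improved when both the weights and the rule that reads the weighted sums are free, and only the number \(d\) of sums is prescribed.

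The answer comes from a geometric picture. After the noise is whitened, the \(d\) sums form a point of \(\RR^d\). While the regime stays fixed, this point fluctuates around a resting position. To keep false alarms rare, the decoder must report that regime for all signals in a large ball around this position. After a switch the signal travels along a curve to the new resting position, and the decoder errs as long as the curve is inside the ball of a wrong regime. On a line, the curve has to cross the ball of every intermediate regime. In the plane it can go around them, and a slow detour adds almost no noise. All that remains is to leave the ball of the old regime quickly. Jumps of different sizes must do so on different time scales, and these scales compete for the \(d\) available directions.

\subsection{Main results}

Throughout, the noise is Gaussian with common variance, the model is known, and the transition matrix is \(\mathrm{Id}+\varepsilon\Gamma\) with \(\Gamma\) fixed and \(\varepsilon\to0\). For \(K\) equally spaced means, let \(\cL_d(K)\) be the limiting ratio of the error of the best \(d\)-window decoder to the Bayes error, for the least favourable \(\Gamma\).

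\emph{One window} (Section~\ref{sec:one}). We prove that
\[
\cL_1(K)=(2K-3)^2
\]
(Theorem~\ref{thm:square}). The corresponding factor for the uniform window of \cite{PN2026} is \((2K-2)(2K-3)\). For large \(K\), therefore, no choice of weights or readout improves its worst case to leading order. The lower bound allows signed weights and windows much longer than a sojourn.

\emph{More than one window} (Section~\ref{sec:many}). For arbitrary distinct means, every irreducible \(\Gamma\) and every \(d\ge2\), we identify the optimal first-order error (Theorem~\ref{thm:escape}). For every \(d\ge1\), the Bayes rate is attainable if and only if \(d\ge D\), where \(D\) is the number of distinct sizes of the allowed jumps (Theorem~\ref{thm:count}). For equally spaced means,
\[
\cL_d(K)=\frac{\pi}{2\arctan(\pi d/\log K)}\,(1+o(1))\qquad(K\to\infty),
\]
uniformly in \(d\ge2\) (Theorem~\ref{thm:arctan}). In particular \(\cL_2(K)\sim\frac14\log K\). A bounded loss requires \(d\) of order at least \(\log K\), and no loss at all requires \(d\ge K-1\).

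\emph{Uniform windows} (Section~\ref{sec:uniform}). If the smallest gap between the means is the size of an allowed jump, an explicit decoder with \(D+1\) uniform windows attains the Bayes rate, and we bound its error non-asymptotically (Proposition~\ref{prop:explicit}). One more window covers the general case. This confirms the suggestion of \cite{PN2026}. Fewer than \(D+1\) uniform windows never suffice, and for equally spaced means \(d\) of them can lose a factor of order at least \(K^{1/d}/\log K\) (Proposition~\ref{prop:uniform-lower}). With \(\ell:=\log(1/\varepsilon)\), the explicit decoder exceeds the leading term of the Bayes error by a relative amount \(O(\sqrt{\log\ell/\ell})\). No fixed number of windows, of any shape, achieves \(o(\ell^{-1/2})\) (Proposition~\ref{prop:second}).

\subsection{Related work}

\emph{Filtering under rare switches.} Our benchmark is the asymptotic Bayes error found by Khasminskii and Zeitouni \cite{KZ1996}. They also attain it, by likelihood tests on windows whose lengths depend on the pair of regimes. The idea of matching one window to each jump is theirs, and it underlies the sufficiency of \(D\) or \(D+1\) windows here. Khasminskii and Lazareva \cite{KL1992} give a simple efficient filter for two states. From \cite{PN2026} we take the decomposition of the error by the age of the last switch, and the observation that weight spread thinly over old observations adds little noise. Zhao et al.\ \cite{Zhao2026} construct linear recurrent filters whose decoding error vanishes for nearly deterministic chains. To our knowledge, the least number of windows and the optimal error with fewer windows have not been determined before.

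\emph{Changes of unknown size.} Weighted sums are classical control charts \cite{Lai1974}. To cover a range of shifts one can run several charts in parallel \cite{Han2007} or use a geometric grid of window lengths \cite{Lai1995,Moen2025}. The principle that logarithmically many windows give a bounded loss is familiar from that work. Theorem~\ref{thm:arctan} supplies, for the tracking problem, a converse over all weights and readouts together with the sharp constant. The change of measure in Lemma~\ref{lem:basic}(ii) is of the kind used for information bounds on detection delay \cite{Lai1998}.

\emph{Linear memory.} Fran\c{c}ois, Orvieto and Bach \cite{FOB2025} bound the accuracy with which a linear recurrence of given dimension reproduces a delay. Our weights need not come from a recurrence, and our criterion is the probability of a wrong decision. The proof of the arctangent law uses Doob's logarithmic time change between Brownian motion and the Ornstein--Uhlenbeck process \cite{Doob1942}, and an elementary case of the eigenvalue asymptotics of Kac, Murdock and Szeg\H{o} \cite{KMS1953}.

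\section{Model and Decoders}\label{sec:model}

\subsection{Regimes and observations}

Let \(K\ge2\), and let \(\Gamma\) be an irreducible generator on \(\{1,\dots,K\}\) with stationary law \(\nu\). For small \(\varepsilon>0\), let \((E_t)_{t\in\mathbb Z}\) be the stationary chain with transition matrix \(Q=\mathrm{Id}+\varepsilon\Gamma\). We scale the observations to have unit noise variance, so that
\[
Y_t=\mu_{E_t}+\xi_t,\qquad \mu_1<\dots<\mu_K,
\]
where the \(\xi_t\) are independent standard normal variables, independent of the chain. Put
\[
\ell:=\log(1/\varepsilon),\qquad
\gamma:=\max_j|\Gamma_{jj}|,\qquad
q_{ji}:=\nu_j\Gamma_{ji},\qquad
\delta_{ij}:=|\mu_i-\mu_j|,\qquad
b_{ij}:=2/\delta_{ij}^2 .
\]
A switch from \(j\) to \(i\neq j\) is \emph{allowed} if \(\Gamma_{ji}>0\), and \(\cA\) is the set of allowed pairs \((j,i)\). Let
\[
0<\beta_1<\dots<\beta_D=:B
\]
be the distinct values of \(b_{ij}\) on \(\cA\), and let \(\beta_0:=0\). Thus \(D\) is the number of distinct jump sizes. We write \(\Delta:=\min_{i\neq j}\delta_{ij}\) and \(\bar\delta:=\mu_K-\mu_1\). The standard normal distribution function is \(\Phi\), and \(\Phibar:=1-\Phi\).

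The Bayes error \(\PB\) is the least probability of misclassifying \(E_0\) from \((Y_t)_{t\le0}\). Since \(1/b_{ij}\) is the Kullback--Leibler divergence between the two emission laws, Theorem~1 of \cite{KZ1996} states that
\begin{equation}
\PB=\Lambda_*\,\varepsilon\ell\,(1+o(1)),
\qquad
\Lambda_*:=\sum_{\cA}q_{ji}b_{ij}.
\label{eq:kz}
\end{equation}
Unless stated otherwise, limits are taken as \(\varepsilon\to0\) with \(\mu\), \(\Gamma\) and \(d\) fixed.

\subsection{Decoders with several windows}

A \emph{window} is any absolutely summable real sequence indexed by the lags \(k\ge0\). The \emph{uniform window} \(\one_m\) is the indicator of \(\{0,\dots,m-1\}\). A \emph{\(d\)-window decoder} has the form
\[
\widehat E_t=\phi(S_t),\qquad S_t:=\sum_{k\ge0}w_kY_{t-k},
\]
where the \(d\) coordinates of the sequence \(w_k\in\RR^d\) are windows and the \emph{readout} \(\phi:\RR^d\to\{1,\dots,K\}\) is measurable. Both may depend on \(\mu\), \(\Gamma\) and \(\varepsilon\). Let \(P_d\) be the infimum of \(\err\) over these decoders, and let \(P_d^{\mathrm{unif}}\) be the infimum when all the windows are uniform. For equally spaced means, the \emph{loss factor} is
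\[
\cL_d(K):=\sup_\Gamma\ \limsup_{\varepsilon\to0}\frac{P_d}{\PB},
\]
the supremum being over irreducible generators. It will turn out not to depend on the spacing.

The cumulative weight is \(W(k):=w_0+\dots+w_{k-1}\), with \(W(0):=0\). A switch has \emph{age} \(k\) if exactly \(k\) observations have been made in the new regime.

All our upper bounds use the following decomposition, as in \cite[Theorem~4.1]{PN2026}. Suppose that a decoder uses only the last \(m\) observations. Let \(P^{(h)}\) be its error when they all come from regime \(h\). Let \(e_{ji}(k)\) be its error when they contain a single switch, from \(j\) to \(i\), of age \(k\). Such a switch has probability at most \(\varepsilon q_{ji}\), and two or more switches have probability at most \((\gamma\varepsilon m)^2\). Hence
\begin{equation}
\err\le\max_hP^{(h)}+\varepsilon\sum_{\cA}q_{ji}\sum_{k=1}^{m-1}e_{ji}(k)+(\gamma\varepsilon m)^2 .
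\label{eq:upper}
\end{equation}

Table~\ref{tab:scope} gives the scope of each result within this model.

\begin{table}[ht]
\centering\small
\caption{Scope of the results. All lower bounds allow arbitrary readouts.}
\label{tab:scope}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Means & Windows & Validity\\
\midrule
Theorem~\ref{thm:square} & arbitrary in (i), equally spaced in (ii), (iii) & one & \(\varepsilon\to0\)\\
Theorem~\ref{thm:escape} & arbitrary & \(d\ge2\) for equality & \(\varepsilon\to0\)\\
Theorem~\ref{thm:count}, Proposition~\ref{prop:second} & arbitrary & \(d\ge1\) & \(\varepsilon\to0\)\\
Theorem~\ref{thm:arctan} & equally spaced & \(d\ge2\) & \(\varepsilon\to0\), then \(K\to\infty\)\\
Proposition~\ref{prop:explicit} & arbitrary & uniform & every \(\varepsilon\le1/\gamma\)\\
Proposition~\ref{prop:uniform-lower} & arbitrary in (i), equally spaced in (ii) & uniform & \(\varepsilon\to0\)\\
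\bottomrule
\end{tabular}
\end{table}

\section{One Window: The Square Law}\label{sec:one}

We start with a lower bound that holds for any number of windows.

\subsection{A bound for all decoders}

Add windows that the readout ignores, if necessary, and change basis. We may then assume that the \(d\) windows are orthonormal as square-summable sequences. Given the regime path, \(S_0\) is then normal with identity covariance. If \(\Pi\) is the orthogonal projection onto the span of the windows, then
\[
|w_k|\le1,\qquad |W(k)|=\|\Pi\one_k\|\le\sqrt k .
\]
For a standard normal vector \(Z\) in \(\RR^d\), let \(\psi_i(x):=\PP(\phi(x+Z)\neq i)\). Define \(N\), \(z\) and \(z_0\) by
\[
N:=\lfloor1/(\varepsilon\ell)\rfloor,\qquad
\Phibar(z)=\varepsilon\ell^4,\qquad
z_0:=z-\ell^{1/4}.
\]
Then \(z^2=2\ell-O(\log\ell)\) and \(z_0^2\sim2\ell\). We call a point \(x\) \emph{safe for regime \(h\)} if \(\psi_h(x)\le\varepsilon\ell^4\). Finally, put
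\begin{gather*}
R_j(x):=\psi_j(x)+\varepsilon\sum_{i\neq j}\Gamma_{ji}\sum_{k=1}^N\psi_i\bigl(x+(\mu_i-\mu_j)W(k)\bigr),\\
n_{ij}:=\#\{1\le k\le N:\ \delta_{ij}|W(k)|\le z_0\}.
\end{gather*}

\begin{lemma}[Safe points]\label{lem:basic}
For small \(\varepsilon\), the following hold uniformly over decoders with orthonormal windows.
\begin{enumerate}[label=(\roman*)]
\item \(\err\ge(1-\gamma/\ell)\sum_j\nu_j\inf_xR_j(x)\).
\item If \(x\) is safe for \(h\), then \(\psi_i(y)\ge\Phi(z-|y-x|)\) for all \(i\neq h\) and all \(y\). Points that are safe for different regimes are at distance at least \(2z\).
\item If \(\err\le\varepsilon\ell^{3/2}\), then \(\inf_xR_j(x)<\varepsilon\ell^2\) for every \(j\), and
\begin{equation}
\err\ge\Bigl(1-\frac\gamma\ell\Bigr)\varepsilon\sum_{\cA}q_{ji}\sum_{k=1}^N\Phi\bigl(z-\delta_{ij}|W(k)|\bigr)
\ge(1-o(1))\,\varepsilon\sum_{\cA}q_{ji}n_{ij}.
\label{eq:basic}
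\end{equation}
In particular \(n_{ij}<N\) for every allowed switch.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on \((E_{-k})_{k\ge N}\). Let \(j:=E_{-N}\) and \(x:=\mu_jW(N)+\sum_{k\ge N}w_k\mu_{E_{-k}}\). With conditional probability \(Q_{jj}^N\ge1-\gamma/\ell\), no switch follows up to time \(0\), and then \(S_0\) has mean \(x\). For \(1\le k\le N\), the only switch that follows is one to \(i\) of age \(k\) with probability
\[
Q_{jj}^{N-k}\,\varepsilon\Gamma_{ji}\,Q_{ii}^{k-1}\ge(1-\gamma/\ell)\,\varepsilon\Gamma_{ji},
\]
and then \(S_0\) has mean \(x+(\mu_i-\mu_j)W(k)\). These events are disjoint, so the conditional error is at least \((1-\gamma/\ell)R_j(x)\).

(ii) The set \(A:=\phi^{-1}(h)\) satisfies \(\PP(x+Z\in A)\ge\Phi(z)\). By the Neyman--Pearson lemma, a half-space minimizes \(\PP(y+Z\in A)\) among such sets. Thus \(\psi_i(y)\ge\PP(y+Z\in A)\ge\Phi(z-|y-x|)\). If \(y\) is safe for \(i\), the left side is at most \(\Phi(-z)\), which gives \(|y-x|\ge2z\).

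(iii) The first claim follows from (i). The infimum may therefore be restricted to points with \(R_j(x)\le\varepsilon\ell^2\). These are safe for \(j\), so (ii) gives the first inequality in \eqref{eq:basic}. Each age counted by \(n_{ij}\) contributes at least \(\Phi(\ell^{1/4})\), which gives the second. It follows that \(n_{ij}=O(\ell^{3/2})\) on \(\cA\).
\end{proof}

All lower bounds below are of order \(\varepsilon\ell\), so in proving them we may and do assume that \(\err\le\varepsilon\ell^{3/2}\). The remote past enters only through the point \(x\). This is why the length of the windows needs no restriction.

\subsection{The square law}

For \((j,i)\in\cA\), let \(r_{ji}\) be the number of regimes \(h\) strictly between \(j\) and \(i\) for which \(\Gamma_{jh}>0\).

\begin{theorem}[Square law]\label{thm:square}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For arbitrary distinct means,
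\[
\liminf_{\varepsilon\to0}\frac{P_1}{\varepsilon\ell}\ge\sum_{\cA}(2r_{ji}+1)^2\,q_{ji}b_{ij}.
\]
\item If the means are equally spaced and every allowed switch crosses at most \(n\) gaps, then
\[
\limsup_{\varepsilon\to0}\frac{P_1}{\varepsilon\ell}\le(2n-1)^2\Lambda_* .
\]
\item For equally spaced means and every \(K\ge2\), \(\cL_1(K)=(2K-3)^2\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix \(j\) and a point \(x\in\RR\) with \(R_j(x)\le\varepsilon\ell^2\). We bound \(R_j(x)\) from below and apply Lemma~\ref{lem:basic}(i).

\emph{Resting positions.} By averaging over the ages, there is \(k_*\le N\) such that the points \(x_h:=x+(\mu_h-\mu_j)W(k_*)\) satisfy
\[
\sum_{h\neq j}\Gamma_{jh}\psi_h(x_h)\le\ell^2/N=O(\varepsilon\ell^3).
\]
For small \(\varepsilon\), the point \(x_h\) is therefore safe for \(h\) whenever \(\Gamma_{jh}>0\). Also \(x_j=x\) is safe for \(j\). These safe points are at least \(2z\) apart. Since \(x_h\) is affine in \(\mu_h\), they lie on the line in the order of the means or in the reverse order.

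\emph{Crossing.} Let \((j,i)\in\cA\), and write \(\delta:=\delta_{ij}\) and \(r:=r_{ji}\). The sequence \(y_k:=x+(\mu_i-\mu_j)W(k)\), \(0\le k\le k_*\), runs from \(x_j\) to \(x_i\) in steps of length \(\delta|w_{k-1}|\le\delta\). Let \(O\) consist of \(x_j\) and the \(r\) safe points \(x_h\) between \(x_j\) and \(x_i\). Put
\[
J:=\{1\le k\le k_*:\ \dist(y_k,O)\le z_0\}.
\]
The points between \(x_j\) and \(x_i\) that are within \(z_0-\delta\) of \(O\) form a set of length \((2r+1)(z_0-\delta)\). Each of them lies between \(y_{k-1}\) and \(y_k\) for some \(k\), and this \(k\) belongs to \(J\). By the Cauchy--Schwarz inequality and \(\sum_kw_k^2=1\),
\[
(2r+1)(z_0-\delta)\le\delta\sum_{k\in J}|w_{k-1}|\le\delta\sqrt{\#J}.
\]
Hence \(\#J\ge(1-o(1))(2r+1)^2b_{ij}\ell\). By Lemma~\ref{lem:basic}(ii), \(\psi_i(y_k)\ge\Phi(\ell^{1/4})\) for \(k\in J\). Summing over \(i\) and then over \(j\) proves (i).

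(ii) We rebalance the two-block window of \cite[Proposition~3.5]{PN2026}. Fix an integer \(M\ge1\), and let
\[
c:=1-\frac1{2n},\qquad a:=\Bigl\lceil\frac{8(c^2+1/M)\,\ell}{\Delta^2}\Bigr\rceil .
\]
Use the weight \(c/a\) at the first \(a\) lags and \((1-c)/(Ma)\) at the next \(Ma\) lags, and report the regime whose mean is nearest to \(S_0\). The noise variance is at most \(\Delta^2/(8\ell)\), so \(P^{(h)}\le2\Phibar(\sqrt{2\ell})\le\varepsilon\).

After a switch of age \(k\) across \(g\le n\) gaps, the mean of \(S_0\) is at distance \(g\Delta(1-W(k))\) from the new regime mean. This distance is a fixed strictly decreasing function of \(k/a\in[0,M+1]\), and it equals \(\Delta/2\) at \(k/a=\theta_g:=(1-1/(2g))/c\le1\). Since the noise variance tends to zero, \(e_{ji}(k)\to0\) uniformly over \(k/a\ge\theta_g+\eta\), for every \(\eta>0\). Thus \(\sum_ke_{ji}(k)\le\theta_ga+o(\ell)\). As \(\varepsilon\to0\) and then \(M\to\infty\),
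\[
\frac{\theta_ga}{\ell}\longrightarrow\frac{8c}{\Delta^2}\Bigl(1-\frac1{2g}\Bigr)=\frac gn\,(2n-1)(2g-1)\,b_{ij}\le(2n-1)^2b_{ij}.
\]
Now apply \eqref{eq:upper}.

(iii) The upper bound is (ii) with \(n=K-1\), together with \eqref{eq:kz}. For the lower bound take \(\Gamma_{1K}=\Gamma_{K1}=1\), and let all other off-diagonal entries equal \(\eta>0\). Then \(\nu\) is uniform and \(r_{1K}=r_{K1}=K-2\). Apply (i) and let \(\eta\to0\).
\end{proof}

For two regimes the factor is one. For three it is nine, against twelve for the uniform window of \cite{PN2026}.

\section{More Than One Window: Escape Times}\label{sec:many}

The crossing argument depends on the order of the real line. We now show that for \(d\ge2\) the intermediate regimes cost nothing to first order.

\subsection{The escape law}

The \emph{energy} of an absolutely continuous curve \(G:[0,U]\to\RR^d\) is
\[
\En(G):=\sup_{|x|=1}\int_0^U\langle x,G'(u)\rangle^2\,du .
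\]
We call \(G\) \emph{admissible} if \(G(0)=0\), \(\En(G)\le1\) and \(|G(U)|^2\ge B\). The duration \(U<\infty\) is free. For \(0<b\le B\), the \emph{escape time} is the total time spent in the ball of radius \(\sqrt b\),
\[
T_G(b):=\Leb\{u\in[0,U]:\ |G(u)|^2<b\}.
\]
Define
\[
\Lambda_d:=\inf\Bigl\{\sum_{\cA}q_{ji}\,T_G(b_{ij}):\ G\text{ admissible in }\RR^d\Bigr\}.
\]
The curve represents the cumulative weight, with lags measured in units of \(\ell\). The rescaled curve \(G_\lambda(u):=\sqrt\lambda\,G(u/\lambda)\) has the same energy, and \(T_{G_\lambda}(\lambda b)=\lambda T_G(b)\). In particular, \(\Lambda_d/\Lambda_*\) is unchanged when all the means are multiplied by a positive constant.

\begin{theorem}[Escape law]\label{thm:escape}
For arbitrary distinct means and every \(d\ge1\), \(\liminf_{\varepsilon\to0}P_d/(\varepsilon\ell)\ge\Lambda_d\). If \(d\ge2\), then
\[
P_d=\Lambda_d\,\varepsilon\ell\,(1+o(1)).
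\]
\end{theorem}

For the upper bound we need to continue a given curve so that it avoids all other obstacles. For a curve \(H:[0,U]\to\RR^d\) with \(H(0)=0\) and end point \(v:=H(U)\), and for a radius \(\rho\), put
\[
y_{ji}(u):=\mu_jv+(\mu_i-\mu_j)H(u),\qquad
\Sigma_i:=\bigcup_{j:\,(j,i)\in\cA}y_{ji}([0,U]),\qquad
C_i:=\{x:|x-\mu_iv|\le\rho\}.
\]
Thus \(\Sigma_i\) consists of the routes that lead to regime \(i\). The obstacle for these routes is the compact set
\[
F_i:=\bigcup_{h\neq i}(C_h\cup\Sigma_h).
\]

\begin{lemma}[Routing]\label{lem:routing}
Let \(d\ge2\), let \(G\) be admissible in \(\RR^d\), and let \(\eta>0\). There are \(\rho>\sqrt2\) and a piecewise linear curve \(H\) in \(\RR^d\), with \(H(0)=0\) and \(\En(H)\le1\), such that the balls \(C_h\) are disjoint and
\[
\Leb\{u:\ y_{ji}(u)\in F_i\}\le T_G(b_{ij})+\eta\qquad\text{for all }(j,i)\in\cA .
\]
\end{lemma}

The lemma is proved in Appendix~\ref{app:routing}.

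\begin{proof}[Proof of Theorem~\ref{thm:escape}]
\emph{Lower bound.} Take a decoder with orthonormal windows. By Lemma~\ref{lem:basic}(iii), applied to a smallest allowed jump, there is \(k_*\le N\) with \(|W(k_*)|^2>Bz_0^2/2\). Interpolate \(W\) linearly between the integers, and put
\[
\lambda:=\tfrac12(z_0-\bar\delta)^2\sim\ell,\qquad
G(u):=W(\lambda u)/\sqrt\lambda,\quad0\le u\le k_*/\lambda .
\]
Then \(\int\langle x,G'\rangle^2=\sum_{k<k_*}\langle x,w_k\rangle^2\le|x|^2\), and \(G\) is admissible. If \(u>0\) and \(|G(u)|^2<b_{ij}\), then \(\delta_{ij}|W(\lambda u)|<z_0-\bar\delta\). Since \(|w_k|\le1\), the age \(\lceil\lambda u\rceil\) is counted by \(n_{ij}\). Hence \(n_{ij}\ge\lambda T_G(b_{ij})\), and \eqref{eq:basic} gives the bound.

\emph{Upper bound.} Let \(G\) be admissible, and take \(H\) and \(\rho\) from Lemma~\ref{lem:routing}. Extend \(H\) by the constant \(v\) beyond its duration \(U\), and put
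\[
w_k:=H\bigl((k+1)/\ell\bigr)-H(k/\ell).
\]
These weights vanish for \(k\ge m:=\lceil U\ell\rceil\). By the Cauchy--Schwarz inequality, the noise \(\zeta:=\sum_kw_k\xi_{-k}\) has covariance at most \(\mathrm{Id}/\ell\). The readout reports \(h\) on \(C_h\). Outside the balls, it reports a regime \(i\) for which \(\Sigma_i\) is nearest.

If the window lies in regime \(h\), then \(S_0=\mu_hv+\zeta\). Since \(\rho^2>2\),
\[
P^{(h)}\le\PP(\chi^2_d>\rho^2\ell)=o(\varepsilon).
\]
After a single switch from \(j\) to \(i\) of age \(k\), we have \(S_0=y_{ji}(k/\ell)+\zeta\) with \(y_{ji}(k/\ell)\in\Sigma_i\). The decision is correct if \(2|\zeta|<\dist(y_{ji}(k/\ell),F_i)\). Fix \(\alpha>0\). By uniform continuity of \(y_{ji}\), for small \(\varepsilon\),
\[
\sum_{k=1}^{m-1}e_{ji}(k)\le\ell\,\Leb\{u\le U:\ \dist(y_{ji}(u),F_i)\le2\alpha\}+m\,\PP(2|\zeta|\ge\alpha).
\]
The last term is \(o(\ell)\). Since \(F_i\) is closed, the measure in the first term decreases to at most \(T_G(b_{ij})+\eta\) as \(\alpha\to0\). Insert this in \eqref{eq:upper}, let \(\eta\to0\), and take the infimum over \(G\).
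\end{proof}

\subsection{The number of windows needed for the Bayes rate}

Extend an admissible curve \(G\) by a constant beyond \(U\). Let \(V_G\subset L^2(0,\infty)\) be the span of the coordinates of \(G'\), and let \(\Pi_G\) be the orthogonal projection onto it. The map \(f\mapsto\int fG'\) has norm at most one and vanishes on \(V_G^\perp\). Therefore
\begin{equation}
|G(u)|^2\le\|\Pi_G\one_{[0,u]}\|^2\le u,
\qquad\text{and hence}\qquad T_G(b)\ge b .
\label{eq:projection}
\end{equation}
To approach equality at a level \(b\), the space \(V_G\) must nearly contain \(\one_{[0,b]}\). Each jump size thus uses up one dimension.

\begin{theorem}[One window for each jump size]\label{thm:count}
Let the means be distinct and let \(d\ge1\). If \(d\ge D\), then \(P_d/\PB\to1\). If \(d<D\), then \(\liminf_{\varepsilon\to0}P_d/\PB>1\).
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Suppose first that \(d\ge\max\{D,2\}\). During the interval \((\beta_{a-1},\beta_a)\), let \(G\) move in the \(a\)-th coordinate direction with speed \((\beta_a-\beta_{a-1})^{-1/2}\). This curve has energy one, its norm increases, and \(|G(\beta_a)|^2=\beta_a\). Hence \(\Lambda_d=\Lambda_*\), and Theorem~\ref{thm:escape} applies.

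If \(d=D=1\), all allowed jumps have the same size. By irreducibility, the means are then equally spaced and all switches are between neighbours. Apply Theorem~\ref{thm:square}(ii) with \(n=1\).

\emph{Necessity.} Let \(G\) be admissible in \(\RR^d\), and let \(\tau_a\) be the first time at which \(|G|^2=\beta_a\). Put \(x_a:=\tau_a-\beta_a\), so that \(x_0=0\) and \(0\le x_a\le T_G(\beta_a)-\beta_a\) for \(a\ge1\). By \eqref{eq:projection}, \(\dist(\one_{[0,\tau_a]},V_G)^2\le x_a\), and so
\[
\dist(\one_{[0,\beta_a]},V_G)\le2\sqrt{x_a}.
\]
The normalized indicators of the \(D\) intervals \((\beta_{a-1},\beta_a]\) are orthonormal. Their squared distances to \(V_G\) therefore sum to at least \(D-d\). With \(g:=\min_a(\beta_a-\beta_{a-1})\), we obtain
\[
D-d\le\frac8g\sum_{a=1}^D(x_a+x_{a-1})\le\frac{16}g\sum_{a=1}^Dx_a .
\]
Consequently \(\Lambda_d\ge\Lambda_*+\frac1{16}(D-d)\,g\min_{\cA}q_{ji}\). The lower bound of Theorem~\ref{thm:escape} completes the proof.
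\end{proof}

If all switches are allowed, equally spaced means need exactly \(K-1\) windows, and generic means need exactly \(K(K-1)/2\). The Bayes filter, whose update is nonlinear, stores \(K-1\) numbers in both cases.

\subsection{The arctangent law}

For equally spaced means, the least favourable value of \(\Lambda_d/\Lambda_*\) can be found asymptotically. Put
\[
f_d(K):=\frac2\pi\arctan\frac{\pi d}{\log K}.
\]

\begin{theorem}[Arctangent law]\label{thm:arctan}
For equally spaced means,
\[
\lim_{K\to\infty}\ \sup_{d\ge2}\ \bigl|f_d(K)\,\cL_d(K)-1\bigr|=0 .
\]
In particular, \(\cL_d(K)\sim(\log K)/(2d)\) for each fixed \(d\ge2\).
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:escape}, \(\cL_d(K)=\sup_\Gamma\Lambda_d/\Lambda_*\). We may take \(\Delta=\sqrt2\). A jump across \(k\) gaps then has \(b_{ij}=b_k:=k^{-2}\). Let
\[
s(\omega):=\frac1{\omega^2+1/4},\qquad\text{so that}\qquad
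|s'|\le2s,\qquad\int_0^as(\omega)\,d\omega=2\arctan(2a).
\]
In this proof \(o(1)\) refers to \(K\to\infty\) and is uniform in \(d\).

\emph{Upper bound.} We use a spiral in logarithmic time. Put \(m:=\sqrt{\log K}\), \(L:=2\log K+m\) and
\[
\omega_r:=\frac{\pi(2r-d-1)}L,\qquad
X_r(t):=\frac{e^{\mathrm i\omega_rt}}{\sqrt L\,(\frac12+\mathrm i\omega_r)},\qquad1\le r\le d .
\]
The vector \(X(t)\) lies in \(\{x\in\mathbb C^d:x_{d+1-r}=\overline{x_r}\text{ for all }r\}\). The Hermitian product is real on this space, which we identify with Euclidean \(\RR^d\). The functions \(L^{-1/2}e^{\mathrm i\omega_rt}\) are orthonormal on \([0,L]\). For every unit vector \(x\) it follows that
\begin{equation}
\int_0^L\langle x,\tfrac12X+X'\rangle^2\,dt=1,\qquad
\int_0^L\langle x,X\rangle^2\,dt\le4 .
\label{eq:parseval}
\end{equation}
The norm of \(X\) is constant. Comparing a sum with an integral by means of \(|s'|\le2s\),
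\[
f:=|X(t)|^2=\frac1L\sum_{r=1}^ds(\omega_r)
\ge e^{-2\pi/L}\,\frac2\pi\arctan\frac{2\pi d}L
\ge e^{-2\pi/L}\,\frac{2\log K}L\,f_d(K),
\]
where the last step uses the concavity of the arctangent.

Let \(\chi(t):=\min\{t/m,1\}\), \(c:=(1+2/m)^{-1}\) and \(u_0:=e^{-L}/(c^2f)\). Define \(G:=0\) on \([0,u_0]\), and
\[
G(u):=c\sqrt u\,\chi(t)X(t)\qquad\text{for }u=u_0e^t,\quad0\le t\le L .
\]
Then \(G'(u)=c\,u^{-1/2}\bigl(\chi\,(\frac12X+X')+\chi'X\bigr)\). Since \(du/u=dt\), \eqref{eq:parseval} gives \(\En(G)\le c^2(1+2/m)^2=1\). The squared norm \(|G|^2=c^2f\chi^2u\) is nondecreasing. It equals \(K^{-2}\) at \(t=m\) and \(1\) at \(t=L\). Hence \(G\) is admissible for every \(\Gamma\), and \(T_G(b_{ij})=b_{ij}/(c^2f)\) for every allowed switch. Therefore
\[
\cL_d(K)\le\frac1{c^2f}\le\frac{1+o(1)}{f_d(K)}.
\]

\emph{A least favourable chain.} For \(1\le k\le K-1\) let \(p_k:=1-b_{k+1}/b_k=(2k+1)/(k+1)^2\), so that \(\sum_kp_k=2\log K+O(1)\). Take
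\begin{equation}
\Gamma_{ji}:=\frac{k^2p_k}{K-k}\qquad\text{when }|i-j|=k\ge1 .
\label{eq:least-favourable}
\end{equation}
Here \(B=1\) and \(\nu\) is uniform. The total rate of the jumps across \(k\) gaps is proportional to \(p_k/b_k\). For an admissible \(G\) put \(\lambda_k:=T_G(b_k)/b_k\). By the Cauchy--Schwarz inequality,
\begin{equation}
\frac1{\Lambda_*}\sum_{\cA}q_{ji}T_G(b_{ij})=\frac{\sum_kp_k\lambda_k}{\sum_kp_k}\ge\frac{\sum_kp_k}{\sum_kp_k/\lambda_k}.
\label{eq:harmonic}
\end{equation}
We bound the last denominator by estimating one integral in two ways. Let \(M:=\log K\ge1\), and now put
\[
u_0:=\frac1{MK^2},\qquad L:=\log\frac M{u_0}=2\log(MK),\qquad
I:=\int_{u_0}^{M}\frac{|G(u)|^2}{u^2}\,du .
\]

\emph{Fast escape makes \(I\) large.} For \(b\le1\), the set on which \(|G|^2<b\) has measure \(T_G(b)\ge b\). Since \(u^{-2}\) decreases,
\[
\int_{u_0}^M\one\{|G(u)|^2\ge b\}\,\frac{du}{u^2}\ge\frac1{u_0+T_G(b)}-\frac1M\ge\frac1{T_G(b)}-\frac{u_0}{b^2}-\frac1M .
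\]
Integrate over \(b\in[K^{-2},1]\), and use \(T_G(b)\le T_G(b_k)\) on \([b_{k+1},b_k]\). This gives
\begin{equation}
I\ge\sum_{k=1}^{K-1}\frac{p_k}{\lambda_k}-\frac2M .
\label{eq:I-lower}
\end{equation}

\emph{The dimension keeps \(I\) small.} For \(u=u_0e^t\), let \(g_t:=u^{-1/2}\one_{[0,u]}\in L^2(0,\infty)\). By \eqref{eq:projection},
\[
I\le\int_0^L\|\Pi_Gg_t\|^2\,dt=\operatorname{tr}(\Pi_G\mathcal C),
\qquad\mathcal C:=\int_0^Lg_t\otimes g_t\,dt .
\]
As \(\Pi_G\) has rank at most \(d\), Ky Fan's principle \cite{Fan1949} bounds the trace by the sum of the \(d\) largest eigenvalues of the positive operator \(\mathcal C\). Its nonzero eigenvalues are those of the integral operator on \(L^2(0,L)\) with kernel
\[
\langle g_t,g_{t'}\rangle=e^{-|t-t'|/2}.
\]
This kernel is the Green function of \(y\mapsto-y''+y/4\) with the boundary conditions \(y'(0)=y(0)/2\) and \(y'(L)=-y(L)/2\). The associated quadratic form on \(H^1(0,L)\) is
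\[
\int_0^L\bigl(y'^2+\tfrac14y^2\bigr)\,dt+\tfrac12\bigl(y(0)^2+y(L)^2\bigr).
\]
It dominates the Neumann form, whose eigenvalues are \((r\pi/L)^2+1/4\), \(r\ge0\). By the min--max principle and \(L\ge2\log K\),
\begin{equation}
I\le\sum_{r=0}^{d-1}s\Bigl(\frac{r\pi}L\Bigr)\le e^{2\pi/L}\,\frac{2L}\pi\arctan\frac{2\pi d}L\le e^{2\pi/L}L\,f_d(K).
\label{eq:I-upper}
\end{equation}

Combining \eqref{eq:harmonic}--\eqref{eq:I-upper},
\[
\cL_d(K)\ge\frac{2\log K+O(1)}{e^{2\pi/L}Lf_d(K)+2/M}=\frac{1-o(1)}{f_d(K)},
\]
because \(L\sim2\log K\) and \(Lf_d(K)\ge Lf_1(K)\to4\).
\end{proof}

For \(d=2\) the main part of the curve is a logarithmic spiral. Its two windows decay as the inverse square root of the lag, modulated by a slowly varying cosine and sine of the logarithm of the lag. The same computation for \(d=1\) gives \(\sup_\Gamma\Lambda_1/\Lambda_*\sim\frac12\log K\). The difference between this value and \((2K-3)^2\) is the cost of having no detour on a line.

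\section{Application: Uniform Windows}\label{sec:uniform}

\subsection{An explicit decoder}

Let \(\delta_1>\dots>\delta_n=\Delta\) list the allowed jump sizes together with \(\Delta\). Thus \(n=D\) if \(\Delta\) is the size of an allowed jump, and \(n=D+1\) otherwise. For parameters \(x,y>0\) put
\[
m_a:=\Bigl\lceil\frac{(x+y)^2}{\delta_a^2}\Bigr\rceil\quad(1\le a\le n),
\qquad
m:=\Bigl\lceil\frac{4\delta_1m_n}\Delta\Bigr\rceil,
\]
and write \(\bar Y_k\) for the average of the last \(k\) observations. The decoder follows the pattern of a coarse test and finer tests used in \cite{KZ1996}. It first finds the regime \(J\) whose mean is nearest to \(\bar Y_m\). It accepts \(J\) if
\[
\sqrt{m_a}\,|\bar Y_{m_a}-\mu_J|\le x\qquad\text{for all }1\le a\le n .
\]
Otherwise it reports the regime whose mean is nearest to \(\bar Y_{m_1}\).

\begin{proposition}[Non-asymptotic bound]\label{prop:explicit}
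For all \(x,y>0\) and \(0<\varepsilon\le1/\gamma\), this decoder with \(n+1\) uniform windows satisfies
\[
\err\le\frac{(x+y)^2}2\,\Lambda_*\varepsilon+2(n+1)\Phibar(x)
+\gamma\varepsilon m\Bigl[2\Phibar(y)+4\Phibar\Bigl(\frac{x\Delta}{2\delta_1}\Bigr)\Bigr]+(\gamma\varepsilon m)^2 .
\]
With \(x=\sqrt{2\ell}\) and \(y=\sqrt{\log\ell}\), the right side is \(\Lambda_*\varepsilon\ell\,\bigl(1+O(\sqrt{\log\ell/\ell})\bigr)\) as \(\varepsilon\to0\).
\end{proposition}

This decoder uses \(\Gamma\) only through the list of allowed jump sizes.

\subsection{Limits of the decoder}

The next result shows that one window more than in Theorem~\ref{thm:count} is unavoidable. It also shows that the logarithmic loss in Theorem~\ref{thm:arctan} needs non-uniform weights.

\begin{proposition}[Too few uniform windows]\label{prop:uniform-lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For arbitrary distinct means and \(d\le D\), \(\liminf_{\varepsilon\to0}P_d^{\mathrm{unif}}/\PB>1\).
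\item For equally spaced means, the generator \eqref{eq:least-favourable} and every \(d\ge1\),
\[
\liminf_{\varepsilon\to0}\frac{P_d^{\mathrm{unif}}}{\PB}\ge\frac{c\,K^{1/d}}{\log K},
\]
where \(c>0\) is an absolute constant.
\end{enumerate}
\end{proposition}

The rate in Proposition~\ref{prop:explicit} is optimal up to the factor \(\sqrt{\log\ell}\), even when arbitrary weights are allowed.

\begin{proposition}[Second-order lower bound]\label{prop:second}
For arbitrary distinct means and every \(d\ge1\), there is \(c=c(\mu,\Gamma,d)>0\) such that, for small \(\varepsilon\),
\[
P_d\ge\Lambda_*\varepsilon\ell\,\bigl(1+c\,\ell^{-1/2}\bigr).
\]
\end{proposition}

For two symmetric regimes, \cite[Proposition~3.5]{PN2026} bounds the relative excess of one window by \(O(\ell^{-1/4})\), and the authors ask about faster rates. Two uniform windows give \(O(\sqrt{\log\ell/\ell})\), and no fixed number of windows gives an exponent larger than \(1/2\). As in \cite{PN2026}, these rates are relative to the leading term of \(\PB\). Propositions~\ref{prop:explicit}--\ref{prop:second} are proved in Appendix~\ref{app:uniform}.

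\section{Discussion}\label{sec:discussion}

The results separate two causes of the loss of a window decoder. The first is the passage through the intermediate regimes. It produces the quadratic factor, survives every choice of weights, and disappears with a second window. The second is the need to be efficient at many lags at once. It is governed by the number and the spread of the jump sizes, and it disappears exactly when each size has its own window.

The lower bounds apply to any decoder that reads the state of a stable, time-invariant linear recurrence of real dimension \(d\) driven by the observations, since each coordinate of such a state is a weighted sum. They do depend on the noise law. For observations in \(\{-1,1\}\), the single window \(w_k=3^{-k}\) encodes the whole past, so no such bound can hold for arbitrary readouts.

The upper bounds of Section~\ref{sec:many} are asymptotic. The routing lemma uses long tails and routes that may pass close to one another, and we have no estimate of how small \(\varepsilon\) must be for a given \(K\). It would be useful to know the optimal error when \(K\) grows with \(1/\varepsilon\). For one window we have found the worst case over \(\Gamma\) for equally spaced means, but only bounds for a general individual chain.

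\appendix

\section{Proofs}

\subsection{Proof for Section~\ref{sec:many}}\label{app:routing}

\begin{proof}[Proof of Lemma~\ref{lem:routing}]
Fix \(\lambda>1\). Put \(\rho':=\sqrt{2\lambda}\) and \(r:=\sqrt{\lambda B}\), and choose \(\rho\in(\sqrt2,\rho')\). The rescaled curve \(G_\lambda\) has energy at most one and ends at distance at least \(r\) from the origin. For \((j,i)\in\cA\), it spends the time \(\lambda T_G(b_{ij})\) in the open ball of radius \(\rho'/\delta_{ij}\le r\) around the origin.

\emph{Avoiding the balls.} Let \(\Theta\) be the finite set of the ratios \(\theta=(\mu_h-\mu_j)/(\mu_i-\mu_j)\) with \((j,i)\in\cA\) and \(h\neq i\). It contains \(0\) and does not contain \(1\). For any curve \(H\) that ends at \(v\),
\begin{equation}
|y_{ji}(u)-\mu_hv|=\delta_{ij}\,|H(u)-\theta v| .
\label{eq:theta}
\end{equation}
Let \(O_\theta\) be the open ball of radius \(r\) around \(\theta v\). Choose \(v\) so long that:
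\begin{itemize}
\item the balls \(C_h\) are disjoint;
\item the closures of the \(O_\theta\), \(\theta\in\Theta\), are disjoint and do not contain \(v\);
\item \(G_\lambda\) does not meet \(O_\theta\) for \(\theta\in\Theta\setminus\{0\}\).
\end{itemize}
Join the end point of \(G_\lambda\) to \(v\) by a segment, and replace each chord inside a ball \(O_\theta\) by an arc on its boundary. This is possible because \(d\ge2\). The resulting path has a finite length \(A\) and avoids all the \(O_\theta\). Traversed at constant speed in time \(A^2/(\lambda-1)\), it has energy at most \(\lambda-1\). Appending it to \(G_\lambda\) gives a curve \(H_1\) from \(0\) to \(v\) with \(\En(H_1)\le\lambda\).

\emph{Separating the routes.} Take a uniform time grid with \(n\ge3\) intervals and mesh at most \(\lambda-1\). Let \(H_2\) be piecewise linear on this grid, with vertices \(p_0=0,p_1,\dots,p_{n-1},p_n=v\). If the vertices are the values of \(H_1\), Jensen's inequality gives \(\En(H_2)\le\En(H_1)\). For a fine grid, there is therefore a nonempty open set of choices of \((p_1,\dots,p_{n-1})\) for which
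\begin{equation}
\En(H_2)<\lambda^2,\qquad\sup_u|H_2(u)-H_1(u)|<(\rho'-\rho)/\bar\delta .
\label{eq:close}
\end{equation}
We impose two further conditions.
\begin{enumerate}[label=(\alph*)]
\item Any two of the increments \(p_a-p_{a-1}\) are linearly independent.
\item For \(2\le a\le n\) and \((j,i),(j',i')\in\cA\) with \(i\neq i'\), the increment \(p_a-p_{a-1}\) and the vector
\[
(\mu_j-\mu_{j'})(v-p_a)+(\mu_i-\mu_{i'})p_a
\]
are linearly independent.
\end{enumerate}
Each of these finitely many requirements says that a Gram determinant, which is a polynomial in \((p_1,\dots,p_{n-1})\), does not vanish. None of these polynomials is identically zero. For (a), any two increments can be prescribed freely because \(n\ge3\). For (b), take \(p_a=v\) and take \(p_{a-1}\) outside the line \(\RR v\). Both choices use \(d\ge2\). Hence (a), (b) and \eqref{eq:close} can be satisfied together.

\emph{Time in the obstacle.} Form the routes \(y_{ji}\) from \(H_2\), and let \(i\neq i'\). By (a), segments of \(y_{ji}\) and \(y_{j'i'}\) with different indices meet in at most one point. The vector in (b) is the difference of the \(a\)-th vertices of the two routes. Their \(a\)-th segments therefore lie on distinct parallel lines when \(a\ge2\). So, after the first grid interval, \(y_{ji}\) meets \(\bigcup_{h\neq i}\Sigma_h\) at only finitely many times.

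Now suppose that \(y_{ji}(u)\in C_h\) with \(h\neq i\). By \eqref{eq:theta} and \eqref{eq:close}, \(|H_1(u)-\theta v|<\rho'/\delta_{ij}\le r\). This is possible only if \(\theta=0\) and \(u\) belongs to the initial piece \(G_\lambda\). Such times have measure at most \(\lambda T_G(b_{ij})\).

Finally, put \(H(u):=H_2(u/\lambda^2)\). Then \(\En(H)\le1\), the sets \(F_i\) are unchanged, and \(y_{ji}\) spends a time at most
\[
\lambda^2\bigl(\lambda T_G(b_{ij})+\lambda-1\bigr)
\]
in \(F_i\). For \(\lambda\) close to one this is at most \(T_G(b_{ij})+\eta\).
\end{proof}

\subsection{Proofs for Section~\ref{sec:uniform}}\label{app:uniform}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
We use \eqref{eq:upper}. Since \(m\ge4m_n\), we have \(\sqrt m\,\Delta/2\ge x\). Without a switch, an error requires either a wrong \(J\) or the rejection of the correct regime. Hence
\[
P^{(h)}\le2\Phibar(\sqrt m\,\Delta/2)+2n\Phibar(x)\le2(n+1)\Phibar(x).
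\]

Consider a single switch from \(j\) to \(i\), of size \(\delta_a\) and age \(k\). For the \(m_a-1\le(x+y)^2b_{ij}/2\) ages \(k<m_a\), we bound the error by one. Let \(k\ge m_a\), and put \(\alpha:=2\Phibar(x\Delta/(2\delta_1))\). The shortest window lies in regime \(i\), so its nearest mean is wrong with probability at most \(2\Phibar(\sqrt{m_1}\,\Delta/2)\le\alpha\). It remains to bound the probability of accepting some \(J\neq i\).

If \(k\ge m_n\), such an acceptance forces
\[
\sqrt{m_n}\,|\bar Y_{m_n}-\mu_i|\ge\sqrt{m_n}\,\Delta-x\ge y,
\]
which has probability at most \(2\Phibar(y)\).

If \(m_a\le k<m_n\), the mean of \(\bar Y_m\) is within \(\delta_1m_n/m\le\Delta/4\) of \(\mu_j\). Thus \(\PP(J\neq j)\le2\Phibar(\sqrt m\,\Delta/4)\le\alpha\). Acceptance of \(j\) forces \(\sqrt{m_a}\,|\bar Y_{m_a}-\mu_i|\ge\sqrt{m_a}\,\delta_a-x\ge y\), which again has probability at most \(2\Phibar(y)\).

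In both cases \(e_{ji}(k)\le2\Phibar(y)+2\alpha\). Since \(\sum_{\cA}q_{ji}\le\gamma\), the bound follows. For the stated parameters, \(m=O(\ell)\), \(\Phibar(x)\le\varepsilon\), \(\Phibar(y)\le\ell^{-1/2}\), and \(\alpha\) is at most a fixed positive power of \(\varepsilon\). This gives the asymptotic form.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform-lower}]
We may assume that the lengths are distinct, say \(0=m_0<m_1<\dots<m_d\). The normalized indicators of the blocks \(\{m_{a-1},\dots,m_a-1\}\) are orthonormal windows with the same span. For them,
\[
|W(k)|^2=m_{a-1}+\frac{(k-m_{a-1})^2}{m_a-m_{a-1}},\qquad m_{a-1}\le k\le m_a .
\]
Put \(\ell_0:=z_0^2/2\sim\ell\) and \(u_a:=m_a/\ell_0\).

We first show that \(u_d\ge4B\) for small \(\varepsilon\). This is clear if \(m_d>\ell^2\). Otherwise the longest window lies entirely in regime \(h\) with probability at least \(\nu_h/2\). Since the error is at most \(\varepsilon\ell^{3/2}\), the point \(\mu_hW(m_d)\) is safe for \(h\), for every \(h\). Lemma~\ref{lem:basic}(ii) gives \(\Delta\sqrt{m_d}\ge2z\), and so \(u_d\ge8/\Delta^2\ge4B\).

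For \(u_{a-1}<b\le u_a\) define
\[
\tau(b):=u_{a-1}+\sqrt{(b-u_{a-1})(u_a-u_{a-1})}\ \ge b .
\]
On \(\cA\) we have \(n_{ij}<N\), and hence \(n_{ij}=\lfloor\ell_0\tau(b_{ij})\rfloor\). By \eqref{eq:basic},
\begin{equation}
\err\ge(1-o(1))\,\varepsilon\ell\sum_{\cA}q_{ji}\,\tau(b_{ij}).
\label{eq:tau}
\end{equation}

(i) Let \(g:=\min_a(\beta_a-\beta_{a-1})\). The \(D\) open intervals of radius \(g/2\) around \(\beta_1,\dots,\beta_D\) are disjoint and contain neither \(u_0\) nor \(u_d\). As \(d\le D\), one of them contains none of the \(u_a\). Let \(b\) be its centre, with \(u_{a-1}<b\le u_a\). Then \(x:=b-u_{a-1}\) and \(x':=u_a-b\) are both at least \(g/2\). The function \(\sqrt{x(x+x')}-x\) increases in each variable, so
\[
\tau(b)-b=\sqrt{x(x+x')}-x\ge(\sqrt2-1)\,g/2 .
\]
Together with \eqref{eq:tau} and \eqref{eq:kz}, this proves (i).

(ii) The ratios \(\tau(b)/b\) are unchanged when \(b\) and all the \(u_a\) are divided by \(B\). We may therefore take \(b_k=k^{-2}\) and \(u_d\ge4\). Put \(R:=K^{2/d}\). If \(R\le8\), the claim holds for a small absolute \(c\), because \(P_d^{\mathrm{unif}}\ge\PB\).

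Let \(R>8\). The points \(u_1,\dots,u_{d-1}\) divide \([K^{-2},1]\) into at most \(d\) parts. Hence some interval \((u,Ru)\subset[K^{-2},1]\) contains none of the \(u_a\). If \(2u\le b_k\le8u\), then
\[
\tau(b_k)\ge u\sqrt{R-1}\ge\tfrac18b_k\sqrt{R-1}.
\]
This applies to all integers \(k\in[k_0,2k_0]\), where \(k_0:=(8u)^{-1/2}\ge1\) and \(2k_0<K\). There are at least \(k_0/2\) of them, and \(p_k\ge1/(2k)\), so their weights \(p_k\) sum to at least \(1/8\). On the other hand,
\[
\sum_{k=1}^{K-1}p_k\le\sum_{k=1}^{K-1}\log(b_k/b_{k+1})=2\log K .
\]
By \eqref{eq:tau}, weighted as in \eqref{eq:harmonic}, the lower limit of the ratio is at least \(\sqrt{R-1}/(128\log K)\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Fix an allowed switch and write \(\delta:=\delta_{ij}\). By the first inequality in \eqref{eq:basic}, it suffices to prove that
\begin{equation}
\sum_{k=1}^N\Phi\bigl(z-\delta|W(k)|\bigr)\ge b_{ij}\ell+c'\sqrt\ell
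\label{eq:second}
\end{equation}
for small \(\varepsilon\), with \(c'>0\) independent of the windows.

Each term is at least \(\Phi(z-\delta\sqrt k)\), because \(|W(k)|\le\sqrt k\). For a standard normal variable \(\xi\),
\[
\sum_{k=1}^N\Phi(z-\delta\sqrt k)=\EE\min\Bigl\{N,\Bigl\lfloor\frac{(z+\xi)_+^2}{\delta^2}\Bigr\rfloor\Bigr\}
\ge\frac{z^2}{\delta^2}-O(1)=b_{ij}\ell-O(\log\ell).
\]
Here we used Jensen's inequality. The truncation at \(N\) costs at most \(\EE(z+\xi)^4/(\delta^4N)=o(1)\).

We now find about \(\sqrt\ell\) terms that exceed this bound by a constant. Let \(V\) be the span of the windows and let \(n:=\lfloor\sqrt\ell\rfloor\). Take any of the \(n\) integers \(k_0\in[z^2/\delta^2,\,z^2/\delta^2+n)\). The sequences
\[
\one_{k_0+an}-\one_{k_0+(a-1)n},\qquad1\le a\le d+1,
\]
are orthogonal and have squared norm \(n\). Since \(\dim V=d\), their squared distances to \(V\) sum to at least \(n\). By the triangle inequality, some \(k=k_0+an\) with \(0\le a\le d+1\) satisfies
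\[
k-|W(k)|^2=\dist(\one_k,V)^2\ge\frac n{4(d+1)}.
\]
Different \(k_0\) give different residues modulo \(n\), so we obtain \(n\) distinct ages. For each of them,
\[
\sqrt k-|W(k)|\ge\frac n{8(d+1)\sqrt k}\ge c_1,\qquad0\le\delta\sqrt k-z\le C_1,
\]
where \(c_1,C_1>0\) depend only on \(\delta\) and \(d\). Hence \(\Phi(z-\delta|W(k)|)\) exceeds \(\Phi(z-\delta\sqrt k)\) by at least a positive constant at each of these ages. This proves \eqref{eq:second}.
\end{proof}

\end{document}
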